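# Compositions and Superpositions of the Vector-Valued Functions Associated with Circular Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous function $f$ on $\mathbb R$ induces a map $f^{\mathcal L_\theta}$ on $\mathbb R^n$ through the spectral decomposition associated with the circular cone $\mathcal L_\theta$. For the second-order cone ($\theta=45^\circ$), sums and compositions of such maps give nothing new. We show that for every other angle they give, exactly and on any ball, every continuous map that has the axial symmetry of the cone. Five compositions with fixed inner factors suffice on balls, and four suffice near any point off the axis. If the fixed inner maps may be arbitrary continuous axially symmetric maps, the least number of terms on balls is four for $\theta\ne45^\circ$ and five for $\theta=45^\circ$. For uniform approximation on balls, with $\theta\neq45^\circ$ and all factors depending on the target, a sum of two compositions suffices and a single composition does not.

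## 1. Introduction

Let $n\ge2$ and $0<\theta<90^\circ$. The circular cone with half-aperture $\theta$ and axis $e=(1,0,\dots,0)$ is
$$\mathcal L_\theta:=\{z=(z_1,z_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|z\|\cos\theta\le z_1\}.$$
It is the second-order cone (SOC) when $\theta=45^\circ$. For $p=(x,y)\in\mathbb R^2$ and a unit vector $w\in\mathbb R^{n-1}$, put
$$[p]_w=[x,y]_w:=\big(x\sin^2\theta+y\cos^2\theta,\ (y-x)\sin\theta\cos\theta\; w\big).\tag{1}$$
The spectral decomposition of Zhou and Chen [1] reads $z=[\lambda(z)]_w$, where $z_2=\|z_2\|w$ and
$$\lambda(z)=(z_1-\|z_2\|\cot\theta,\ z_1+\|z_2\|\tan\theta).$$
The *circular cone function* induced by $f:\mathbb R\to\mathbb R$ is given by
$$f^{\mathcal L_\theta}([x,y]_w):=[f(x),f(y)]_w\qquad(x\le y).\tag{2}$$

Much of the theory of SOC-functions [4] extends to (2). Continuity, differentiability, and semismoothness were treated by Chang, Yang, and Chen [2]. Hölder continuity, Hadamard differentiability, and other properties were treated by Zhou and Chen [3]. The latter paper ends with an exception: for $\tan\theta=2$, the map induced by $t^3$ is not odd and the map induced by $t^2$ is not even.

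Since $z\mapsto-z$ is itself a circular cone function, this exception is a failure of the composition law
$$g^{\mathcal L_\theta}\circ f^{\mathcal L_\theta}=(g\circ f)^{\mathcal L_\theta},\tag{3}$$
which always holds for the SOC. It is then natural to ask *which maps can be built from circular cone functions by sums and compositions, and how many summands are needed.*

There is an obvious constraint. Let $\mathcal E$ be the space of continuous maps $F:\mathbb R^n\to\mathbb R^n$ that commute with all orthogonal maps fixing $e$. Everything built from continuous functions $f$ lies in $\mathcal E$. An element of $\mathcal E$ amounts to two functions of two variables, whereas (2) involves one function of one variable. Nevertheless, on balls there is no other constraint. For $\theta\ne45^\circ$, we prove the following.

(a) On any ball, every $F\in\mathcal E$ equals $\sum_{k=1}^5 g^{\mathcal L_\theta}\circ\phi_k^{\mathcal L_\theta}$ with a continuous $g$ and fixed nonincreasing Lipschitz functions $\phi_k$ (Theorem 6). Five is optimal for fixed nonincreasing inner functions.

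(b) Near a point off the axis, four compositions with fixed inner factors suffice (Theorem 7).

(c) There are fixed $\Psi_1,\dots,\Psi_4\in\mathcal E$ such that, on any ball, every $F\in\mathcal E$ equals $\sum_{k=1}^4 g_k^{\mathcal L_\theta}\circ\Psi_k$ with continuous $g_k$ (Theorem 9). Three fixed inner maps from $\mathcal E$ never suffice, even locally. For the SOC the least number is five (Theorems 9 and 10).

(d) On any ball, every $F\in\mathcal E$ is a uniform limit of sums of two compositions, but some $F$ is not a uniform limit of single compositions (Theorems 11 and 12).

The closest earlier result is Kolmogorov's superposition theorem [5]. It represents the continuous functions of two variables with five fixed inner functions, and Sternfeld [6] proved that four are not enough. Our exact representations use Kolmogorov's shifted grids and the category method of Hedberg [7] and Kahane [8]; statement (a) is an adaptation of their proof. Statements (b) and (c) go below the number five, and this depends on the nonsymmetry of the cone. Equivariant forms of Kolmogorov's theorem built on scalar invariants are studied in [9]. To our knowledge, the maps generated by circular cone functions have not been considered before.

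We close this section with notation. All scalar functions are continuous, and $f^{\mathcal L}$ stands for $f^{\mathcal L_\theta}$. A *ball* is a closed ball centered at the origin, and a *composition* is a finite composition of circular cone functions. In the plane, we write
$$H=\{x\le y\},\quad H^-=\{x\ge y\},\quad \Delta=\{x=y\},\quad D_R=H\cap[-R,R]^2,$$
and $\tilde f(x,y)=(f(x),f(y))$. Finally,
$$\kappa:=\cos2\theta,\qquad J:=\begin{bmatrix}-\kappa&1+\kappa\\ 1-\kappa&\kappa\end{bmatrix},\qquad \sigma:=-J.$$

## 2. Composition Law and Parity

This section reduces our question to the plane and determines when (3) holds.

**Lemma 1.** *The following statements hold.*

(a) *We have $[p]_{-w}=[Jp]_w$ and $J^2=I$. The matrix $J$ fixes $\Delta$ pointwise and exchanges $H$ and $H^-$. If $\theta\ne45^\circ$, no entry of $J$ is zero.*

(b) *The relation $F([p]_w)=[\hat F(p)]_w$, $p\in H$, is a linear bijection between $\mathcal E$ and the continuous maps $\hat F:H\to\mathbb R^2$ with $\hat F(\Delta)\subset\Delta$.*

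(c) *For $\Psi\in\mathcal E$,*
$$(g^{\mathcal L}\circ\Psi)^{\wedge}(p)=\begin{cases}\tilde g(\hat\Psi(p))&\text{if }\hat\Psi(p)\in H,\\ J\tilde g(J\hat\Psi(p))&\text{if }\hat\Psi(p)\in H^-.\end{cases}\tag{4}$$

*Proof.* Part (a) is a direct computation from (1).

For (b), note that $F(z)$ is fixed by every orthogonal map fixing $e$ and $z$. Hence $F$ preserves the axis and each plane $\{[q]_w\mid q\in\mathbb R^2\}$. By symmetry, its expression in the coordinates $q$ does not depend on $w$. Conversely, each $\hat F$ defines a continuous $F$, since $[q]_w$ is independent of $w$ for $q\in\Delta$ and $(p,w)\mapsto[p]_w$ is a proper surjection.

For (c), if $q\in H^-$, then $[Jq]_{-w}$ is the spectral decomposition of $[q]_w$. Now apply (2) and (a). $\square$

For $\theta=45^\circ$, the matrix $J$ swaps the coordinates, so the two lines of (4) agree and (3) holds. The other angles behave differently.

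**Theorem 2.** *Let $\theta\ne45^\circ$. Then (3) holds if and only if, whenever $x<y$ and $a:=f(x)>b:=f(y)$, the function $g$ is affine on the smallest interval containing $a$, $b$, and the entries of $J(a,b)$.*

*Proof.* By (4), the law (3) says that $\tilde g(J(a,b))=J\tilde g(a,b)$ for all such pairs $(a,b)$.

"$\Leftarrow$" This follows because each row of $J$ sums to $1$.

"$\Rightarrow$" By the intermediate value theorem, every $(a',b')$ with $b\le b'<a'\le a$ is also such a pair. One row of $J$ has positive entries. It gives Jensen's equation with a fixed weight on $[b,a]$, so the continuous function $g$ is affine there. As $(a',b')$ varies, the other entry of $J(a',b')$ covers the rest of the interval, and the other row shows that $g$ has the same affine expression on it. $\square$

**Corollary 3.** *Let $\theta\ne45^\circ$. Then $g^{\mathcal L}$ is odd only if $g$ is linear, and even only if $g$ is constant.*

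*Proof.* Restriction to the axis shows that $g$ has the same parity as $g^{\mathcal L}$. Hence (3) holds with $f(t)=-t$, and $g$ is affine by Theorem 2. $\square$

## 3. Exact Representation and the Minimal Number of Terms

We begin with the category argument of [7, 8], in a form suited to vector-valued maps. Here $|\cdot|$ is the Euclidean norm.

**Lemma 4.** *Let $D$ be a compact metric space, $X$ a closed subspace of $C(D,\mathbb R^m)$, $Y$ a Banach space, and $\mathcal P$ a nonempty Baire space. For $P\in\mathcal P$, let $T_P:Y\to X$ be linear with $\|T_P\|\le M$, and let $P\mapsto T_Pg$ be continuous for each $g$. Suppose that there is $c>0$ with the following property. For every $F\in X$ with $\|F\|\le1$ and every $\eta>0$, a dense set of $P$ admit some $g$ with $\|g\|\le M$ and*
$$\langle F(p),T_Pg(p)\rangle\ge c|F(p)|-\eta\qquad\forall p\in D.\tag{5}$$
*Then $T_P$ is onto for all $P$ in a dense $G_\delta$ set.*

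*Proof.* Take $\eta=c/4$ and $s=\min\{1/(2c),\,c/(2M^4)\}$. Then (5) gives, pointwise,
$$|F-sT_Pg|^2\le|F|^2-2sc|F|+2s\eta+s^2M^4\le1-sc.$$
Fix $\sqrt{1-sc}<\rho<\rho'<1$ and a sequence $(F_j)$ dense in the unit ball of $X$. For each $j$, the set of $P$ such that $\|F_j-T_Pg\|<\rho$ for some $g$ with $\|g\|\le sM$ is open and dense. Let $P$ lie in all these sets. Then every $F\in X$ admits $g$ with $\|g\|\le sM\|F\|$ and $\|F-T_Pg\|\le\rho'\|F\|$. Repeating this with the successive remainders gives a convergent series whose sum solves $T_Pg=F$. $\square$

We shall verify (5) by means of the inequality
$$s\operatorname{sgn}(s')\ge|s|-2|s-s'|.\tag{6}$$
We also use $m$ *shifted grids* of mesh $\delta$. The $k$th grid consists of the squares $I\times I'$, where $I$ and $I'$ run through the intervals $[(mj+k)\delta,(mj+k+m-1)\delta]$, $j\in\mathbb Z$. The squares of one grid are pairwise disjoint, and each point of the plane is missed by at most two grids. Real numbers are called *independent* if they are linearly independent over the countable field $\mathbb Q(\kappa)$. Any finite list of numbers can be made independent by an arbitrarily small perturbation.

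**Lemma 5.** *Let $0<|\kappa|<1$. There are nonincreasing $1$-Lipschitz functions $\phi_1,\dots,\phi_5$ on $\mathbb R$ with the following property. For every $R>0$ and every continuous $G:H\to\mathbb R^2$ with $G(\Delta)\subset\Delta$, there is $g$ such that*
$$G=\sum_{k=1}^5\tilde g\circ J\circ\tilde\phi_k\quad\text{on }D_R.\tag{7}$$

*Proof.* Put $\Lambda(a,b)=a-\kappa|a-b|$, so that $J(a,b)=(\Lambda(b,a),\Lambda(a,b))$ for $a\ge b$. Define a continuous function $\gamma$ on $\mathbb R^2$ by $\gamma(y,x)=G_1(x,y)$ and $\gamma(x,y)=G_2(x,y)$ for $x\le y$. For nonincreasing $\phi_k$, equation (7) is equivalent to
$$\gamma(x,y)=\sum_{k=1}^5 g\big(\Lambda(\phi_k(x),\phi_k(y))\big)\quad\text{on }[-R,R]^2.\tag{8}$$
Let $\mathcal P$ be the space of five-tuples of nonincreasing functions, with locally uniform convergence. We apply Lemma 4 with $X=C([-R,R]^2)$, $Y=C_b(\mathbb R)$, and $T_Pg$ the right side of (8).

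Let $\|\gamma\|\le1$, and take five shifted grids of small mesh. Any tuple can be approximated by one in which $\phi_k$ has a constant value $v_I$ on each interval $I$ of the $k$th grid that meets $[-R,R]$, all these values being independent. On $I\times I'$, the argument of $g$ is the constant
$$v_I,\qquad(1-\kappa)v_I+\kappa v_{I'},\qquad\text{or}\qquad(1+\kappa)v_I-\kappa v_{I'},$$
according as $I=I'$, $v_I>v_{I'}$, or $v_I<v_{I'}$. These constants are pairwise distinct. Indeed, the nonzero coefficients determine $k$ and $\{I,I'\}$, and the two orders give the larger value the different coefficients $1-\kappa$ and $-\kappa$.

Hence there is $g$ with $|g|\le1$ whose value at the constant of each square is the sign of $\gamma$ at a chosen point of that square. Every point lies in squares of at least three grids. By (6), inequality (5) holds with $c=1$ once the mesh is small. Intersecting the resulting $G_\delta$ sets over $R\in\mathbb N$, we obtain one tuple that works for all $R$.

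Finally, as in [8], let $h(t)=t-\sum_k\phi_k(t)$. This is an increasing homeomorphism of $\mathbb R$, and each $\phi_k\circ h^{-1}$ is $1$-Lipschitz. Applying (8) to $\gamma\circ\tilde h$ on large squares shows that these functions can replace the $\phi_k$. $\square$

**Theorem 6.** *Let $\theta\ne45^\circ$. There are nonincreasing $1$-Lipschitz functions $\phi_1,\dots,\phi_5$ such that, for every ball and every $F\in\mathcal E$, some continuous $g$ satisfies*
$$F=\sum_{k=1}^5 g^{\mathcal L}\circ\phi_k^{\mathcal L}\quad\text{on that ball.}$$

*Proof.* Since $\tilde\phi_k(H)\subset H^-$, formula (4) turns the claim into (7) with $G=J\hat F$. $\square$

All five terms above are expressed in the basis $[1,0]_{-w},[0,1]_{-w}$. Using the basis $[1,0]_w,[0,1]_w$ as well saves one term.

**Theorem 7.** *Let $\theta\ne45^\circ$, and let $z^0$ lie off the axis. There are a neighborhood $U$ of $z^0$ and nonincreasing functions $\phi_1,\dots,\phi_4$ such that every $F\in\mathcal E$ can be written on $U$ as*
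$$F(z)=g_1^{\mathcal L}(\phi_1^{\mathcal L}(z))+g_2^{\mathcal L}(\phi_2^{\mathcal L}(z))+g_3^{\mathcal L}(\phi_3^{\mathcal L}(-z))+g_4^{\mathcal L}(\phi_4^{\mathcal L}(-z)).\tag{9}$$

*Proof.* Fix $w$ and write $z=[p]_w$ with $p\in H$, so that $-z=[\sigma p]_{-w}$. Put $p^1=p^2=p$, $p^3=p^4=\sigma p$, and $\Phi_k(p)=J\tilde\phi_k(p^k)$. The $k$th term of (9) is
$$g_k(\Phi_{k,1})\,u_{k,1}+g_k(\Phi_{k,2})\,u_{k,2}.$$
Here $(u_{k,1},u_{k,2})$ is $([1,0]_{-w},[0,1]_{-w})$ for $k=1,2$, and $([1,0]_w,[0,1]_w)$ for $k=3,4$. These are two orthogonal bases of the same plane. They have no common direction, by Lemma 1(a).

Let $S\subset\operatorname{int}H$ be a small closed square centered at $\lambda(z^0)$, and let $[-R,R]$ contain all coordinates of the points $p^k$ for $p\in S$. Let $\mathcal P$ consist of the four-tuples of nonincreasing functions on $[-R,R]$ with $\max|\phi_k(t)+t|<\varepsilon_0$; they are extended to $\mathbb R$ by constants. For $\phi_k(t)=-t$ we have $\Phi_k=\sigma p^k\in\operatorname{int}H$. Hence, if $S$ and $\varepsilon_0$ are small,
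$$\max_S p^k_1<\min_S p^k_2,\qquad\max_S\Phi_{k,1}<\min_S\Phi_{k,2}.\tag{10}$$
We apply Lemma 4 with $X$ the space of all continuous maps from $S$ to the plane above, $Y=C_b(\mathbb R)^4$, and $T_P$ the right side of (9). Fix $F\in X$ with $\|F\|\le1$.

*Step 1: the inner functions.* Choose disjoint finite sets $Z_1,\dots,Z_4$, each cutting $[-R,R]$ into intervals shorter than $\delta$, such that all their points are independent. No point of $S$ lies on three of the lines $p^k_i=t$ with $t\in Z_k$. Otherwise, three linear forms on $\mathbb R^2$ with coefficients in $\mathbb Q(\kappa)$ would take independent values at that point. Thus, for small $\tau$, no point of $S$ lies in three of the strips $|p_i^k-t|<\tau$.

Call the intervals $(t-\tau,t+\tau)$ *gaps*, and the remaining closed intervals *plateaus*. For small $\delta$, any tuple in $\mathcal P$ is approximated by one in which $\phi_k$ is linear on its gaps and has strictly decreasing independent values $v_I$ on its plateaus. By (10), no plateau is visited by both coordinates of $p^k$.

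A *cell* of index $k$ is a nonempty set $Q=\{p\in S\mid p^k\in I\times I'\}$, where $I,I'$ are plateaus. On it, $\Phi_k=J(v_I,v_{I'})$. We call the two entries of this vector the *marks* of $Q$. For fixed $k$, all marks are distinct, by independence and (10).

*Step 2: the outer functions.* Choose $p_Q\in Q$ for each cell. Let $g_k$ be a sum of disjointly supported tent functions of half-width $\tau'$ centered at the marks. The signed height at the $i$th mark of $Q$ is $\operatorname{sgn}\langle F(p_Q),u_{k,i}\rangle/\|u_{k,i}\|$. By (10), for small $\tau'$ the function $\Phi_{k,i}$ meets only the tents at $i$th marks.

Suppose that $p_1^k$ lies in a gap and $p_2^k$ lies in a plateau $I'$, so that $\Phi_k(p)=J(s,v_{I'})$ for some $s$. We claim that, if $\tau'$ is small and both $g_k(\Phi_{k,1}(p))$ and $g_k(\Phi_{k,2}(p))$ are nonzero, then both tents belong to one cell $I\times I'$, with $I$ adjacent to the gap.

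Let the tents belong to the cells $I_1\times I_1'$ and $I_2\times I_2'$. There are finitely many possibilities, so for small $\tau'$ the pair formed by their centers lies exactly on the line $J(\mathbb R\times\{v_{I'}\})$. This means that
$$v_{I_1}+\frac{J_{12}}{J_{11}}(v_{I_1'}-v_{I'})=v_{I_2}+\frac{J_{22}}{J_{21}}(v_{I_2'}-v_{I'}).$$
The two ratios are nonzero and different. Independence therefore gives $I_1=I_2$ and $I_1'=I_2'=I'$. Moreover, $|s-v_{I_1}|=O(\tau')$, so $I_1$ is adjacent to the gap. This proves the claim. The same argument applies with the two coordinates exchanged.

*Step 3: the estimate.* Fix $p\in S$. Let $a$ and $b$ be the coordinate vectors of $F(p)$ in the two normalized bases, and consider a term that uses the first basis. By (6) and Step 2, up to an error tending uniformly to $0$ with $\delta$, its inner product with $F(p)$ is at least
$$|a|_1,\qquad-|a|_\infty,\qquad-|a|_1,$$
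according as $p$ lies in zero, one, or two strips of that index. The same holds for the second basis with $b$. Since $p$ lies in at most two strips altogether, the sum of the four inner products is bounded below, up to the same kind of error, by one of
$$2|b|_1,\qquad2|b|_1-2|a|_\infty,\qquad|a|_1-|a|_\infty+|b|_1-|b|_\infty,$$
possibly with $a$ and $b$ exchanged. If $F(p)\ne0$, each expression is positive, because $|b|_1\ge|F(p)|\ge|a|_\infty$ and $F(p)$ is not parallel to a vector of both bases. By homogeneity and compactness, each is at least $c|F(p)|$ with $c=c(\theta)>0$.

Thus (5) holds. Lemma 4 gives (9) for $p\in S$ and the chosen $w$, hence for all $w$ by symmetry. $\square$

Near the axis the two spectral values merge, and (10) fails. To obtain four terms on whole balls, we use inner maps of which two collapse the axis to a point. The next inequality then replaces Step 3. It plays the role of the condition for correcting errors by $\ell^1$ minimization [10].

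**Lemma 8.** *Let $0<\kappa<1$, $b_1=1+\kappa$, and $b_2=1-\kappa+\kappa^2$. For $\mu\in\mathbb R^2$, put $\nu=J^T\mu$ and*
$$(A_1,A_2,A_3,A_4)=(|\mu_1|,\ |\mu_2|,\ b_1|\nu_1|,\ b_2|\nu_2|).$$
*There is $c>0$ such that $\sum_jA_j-2\max_jA_j\ge c|\mu|$ for all $\mu$.*

*Proof.* It suffices to show that, for $\mu\ne0$, each $A_j$ is less than the sum of the other three. We have $\max\{\kappa,1-\kappa\}<b_2<1<b_1$ and
$$\mu_1=-\kappa\nu_1+(1-\kappa)\nu_2,\qquad\mu_2=b_1\nu_1+\kappa\nu_2,\qquad\mu_1+\mu_2=\nu_1+\nu_2.$$
The first identity gives $A_1<A_3+A_4$. The second gives $|A_2-A_3|\le\kappa|\nu_2|<A_1+A_4$, since $\mu_1\neq0$ when $\nu_2=0$. The third gives $|\nu_2|\le A_1+A_2+A_3$, and hence $A_4<A_1+A_2+A_3$. $\square$

**Theorem 9.** *Let $N=4$ if $\theta\ne45^\circ$, and $N=5$ if $\theta=45^\circ$. There are $\Psi_1,\dots,\Psi_N\in\mathcal E$ such that, for every ball and every $F\in\mathcal E$, some continuous $g_1,\dots,g_N$ satisfy*
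$$F=\sum_{k=1}^N g_k^{\mathcal L}\circ\Psi_k\tag{11}$$
*on that ball.*

*Proof.* *Case 1: $\theta<45^\circ$.* Let $\mathcal P$ be the space of four-tuples of continuous maps $\Phi_k:H\to H$, with locally uniform convergence, such that
$$\Phi_k(t,t)=(t,t)\quad(k=1,2),\qquad\Phi_k(t,t)=0,\ \ \Phi_{k,1}\le0\le\Phi_{k,2}\quad(k=3,4).$$
This space is nonempty and completely metrizable. Let $X$ consist of the continuous maps $D_R\to\mathbb R^2$ vanishing on $\Delta$. Let $Y=\{(g,h)\in C_b(\mathbb R)^2\mid h(0)=0\}$, and put
$$T_P(g,h)=\tilde g\circ\Phi_1-\tilde g\circ\Phi_2+J\tilde h\circ\Phi_3+J\tilde h\circ\Phi_4\in X.$$

Fix $G\in X$ with $\|G\|\le1$ and $\varepsilon>0$. The set $K=\{|G|\ge\varepsilon\}$ is compact and disjoint from $\Delta$. Assign one of eight shifted grids to each function $\Phi_{k,i}$, and call a square *active* if it meets $K$. For a small mesh, the active squares lie in a fixed compact subset of $\operatorname{int}H$, and $G$ varies by at most $\varepsilon$ on each of them.

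Start from any tuple in $\mathcal P$. Adding a small positive multiple of $(x-y,y-x)$ to each $\Phi_k$ makes all the defining inequalities strict off $\Delta$. If the mesh is small enough, a further small perturbation supported in $\operatorname{int}H$ makes each $\Phi_{k,i}$ constant on every active square of its grid. We take all these constants distinct. For $k=3,4$, they are negative when $i=1$ and positive when $i=2$.

For each active square $Q$, choose $p_Q\in Q\cap K$ and put $\mu^Q=G(p_Q)$, $\nu^Q=J^T\mu^Q$. At the constant value of $\Phi_{k,i}$ on $Q$, prescribe
$$g=\operatorname{sgn}\mu_i^Q\ \ (k=1),\qquad g=-\operatorname{sgn}\mu_i^Q\ \ (k=2),\qquad h=b_i\operatorname{sgn}\nu_i^Q\ \ (k=3,4).$$
Extend these functions continuously so that $|g|\le1$, $h(0)=0$, $|h|\le b_1$ on $(-\infty,0]$, and $|h|\le b_2$ on $[0,\infty)$.

Let $p\in K$, $\mu=G(p)$, and $\nu=J^T\mu$. Then, at $p$,
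$$\langle\mu,T_P(g,h)\rangle=\sum_{i=1}^2\Big(\mu_i\,g(\Phi_{1,i})-\mu_i\,g(\Phi_{2,i})+\nu_i\,h(\Phi_{3,i})+\nu_i\,h(\Phi_{4,i})\Big).$$
Each of the eight terms is bounded in modulus by the corresponding $A_j$, and each $A_j$ occurs twice. For at least six terms, $p$ lies in an active square of the corresponding grid, and then the term is at least $A_j-O(\varepsilon)$ by (6). By Lemma 8,
$$\langle\mu,T_P(g,h)\rangle\ge2\sum_jA_j-4\max_jA_j-O(\varepsilon)\ge2c|\mu|-O(\varepsilon),$$
with constants depending only on $\kappa$. The final bound also holds for $p\notin K$, where $|\mu|<\varepsilon$. By Lemma 4, one tuple makes $T_P$ onto for all $R\in\mathbb N$.

Define $\hat\Psi_k=\Phi_k$ for $k=1,2$, and $\hat\Psi_k=J\Phi_k$ for $k=3,4$. Given $F\in\mathcal E$, define $f$ by $F(te)=f(t)e$. Then $\hat F-\tilde f\circ\Phi_1$ vanishes on $\Delta$, so it equals some $T_P(g,h)$ on $D_R$. By (4), equation (11) holds with $(g_1,g_2,g_3,g_4)=(f+g,-g,h,h)$.

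*Case 2: $\theta>45^\circ$.* Formulas (1) and (2) give $g^{\mathcal L_\theta}(z)=\check g^{\mathcal L_{90^\circ-\theta}}(-z)$, where $\check g(t)=g(-t)$. Apply Case 1 to $90^\circ-\theta$ and change the signs of the $\Psi_k$.

*Case 3: $\theta=45^\circ$.* Let $J'$ and $\phi_k$ be the matrix and the functions of Lemma 5 for the parameter $1/2$. Put $\hat\Psi_k=J'\tilde\phi_k$, which maps $H$ into $H$. Then (4) and (7) with $G=\hat F$ give (11). $\square$

For $\theta\ne45^\circ$, Theorem 6 shows that, on each ball, the maps $\Psi_k$ are themselves sums of compositions.

The lower bounds rest on Sternfeld's theorem [6]: *if $S$ is a compact metric space of dimension two, and $\psi_1,\dots,\psi_m\in C(S)$ are such that every function in $C(S)$ has the form $\sum_k h_k\circ\psi_k$ with $h_k\in C(\mathbb R)$, then $m\ge5$.*

**Theorem 10.** *Let $\Psi_1,\dots,\Psi_N\in\mathcal E$ be fixed. Suppose that, on some fixed nonempty open set $U$, every $F\in\mathcal E$ has the form (11) with continuous $g_k$. Then the following hold.*

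(a) *$N\ge4$.*

(b) *If $\theta=45^\circ$, or if $\Psi_k=\phi_k^{\mathcal L}$ with all $\phi_k$ nonincreasing, then $N\ge5$.*

*Proof.* The set $\lambda(U)$ contains a closed square $S\subset\operatorname{int}H$. After shrinking $S$, we may assume that $N'$ of the maps $\hat\Psi_k$ send $S$ into $H$ and the other $N''$ send it into $H^-$. Every continuous map $S\to\mathbb R^2$ is the restriction of some $\hat F$.

By (4), the first entry of $\hat F$ on $S$ is a sum of $N'+2N''$ functions $h\circ\psi$ with fixed $\psi$. Likewise, the first entry of $J\hat F$ is a sum of $2N'+N''$ such functions. Both numbers are at least $5$. Hence $3N\ge10$, which proves (a).

If $\theta=45^\circ$, the two lines of (4) agree, so we may count with $N''=0$. If the $\phi_k$ are nonincreasing, we may take $N'=0$. Either case gives $N\ge5$. $\square$

## 4. Uniform Approximation by Compositions

We now allow compositions of any length, with all factors depending on $F$. The first result uses Lie brackets, as in control theory on diffeomorphism groups [11].

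**Theorem 11.** *Let $\theta\ne45^\circ$ and $F\in\mathcal E$. There are compositions $C_j$, with factors induced by smooth diffeomorphisms of $\mathbb R$, such that $C_j(z)-jz\to F(z)$ uniformly on every ball.*

*Proof.* Let $\mathcal G$ be the group generated by the maps $\tilde f$ and $\sigma\tilde f\sigma$, where $f$ is an increasing smooth diffeomorphism of $\mathbb R$. Its elements preserve $H$. Each of them restricts to $\hat C$ for a composition $C$, because $\sigma\tilde f\sigma$ represents $z\mapsto-f^{\mathcal L}(-z)$.

Let $\mathcal T$ be the set of continuous fields $V:H\to\mathbb R^2$ for which there are $\gamma_s^\pm\in\mathcal G$, defined for small $s>0$, with
$$(\gamma^\pm_s-\mathrm{id})/s\to\pm V\quad\text{locally uniformly on }H\text{ as }s\downarrow0.$$
It suffices to prove that $\hat F\in\mathcal T$, for then we can take $\hat C_j=j\gamma^+_{1/j}$ for large $j$.

Composition of families, rescaling of $s$, and a diagonal argument show that $\mathcal T$ is a linear space closed under locally uniform limits. Conjugation shows that it is invariant under push-forward by $\sigma$ and by $\mathcal G$. It contains $\tilde f$ for $f\in C_c^\infty(\mathbb R)$, and hence for every continuous $f$. If $V\in\mathcal T$ is smooth and $f\in C_c^\infty(\mathbb R)$, then differentiating the push-forward of $V$ under $\mathrm{id}+s\tilde f$ at $s=0$ gives
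$$[\tilde f,V]:=DV\,\tilde f-D\tilde f\,V\in\mathcal T.$$

Let $\ell_1,\ell_2$ be the rows of $\sigma$ and $v_1,v_2$ its columns. For every smooth $\psi$,
$$\sigma\tilde\psi\sigma=\psi(\ell_1)v_1+\psi(\ell_2)v_2\in\mathcal T.$$
Each point of $\operatorname{int}H$ lies in an open rectangle $U=I\times I'\subset\operatorname{int}H$ such that $\ell_1(U)$ and $\ell_2(U)$ have disjoint closures. Fix $i$, and write $\ell=\ell_i=\alpha x+\beta y$ and $v=v_i=(v',v'')$. Note that $\alpha\beta\ne0$. For every smooth $\psi$, cutting off $\psi$ gives a smooth $V\in\mathcal T$ equal to $\psi(\ell)v$ on $U$.

Take $f\in C_c^\infty(I)$ and $h\in C_c^\infty(I')$, and put $\chi=f(x)h(y)$. Within $H$, the supports of $\tilde f$ and $\tilde h$ meet only inside $U$. There these fields equal $f(x)\partial_x$ and $h(y)\partial_y$. Consequently,
$$[\tilde f,[\tilde h,V]]=\alpha\beta\,\chi\,\psi''(\ell)\,v-\psi'(\ell)\,(\beta v'\chi_x,\ \alpha v''\chi_y)=:W(\chi,\psi)$$
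belongs to $\mathcal T$. The expression $W$ is linear in $\chi$, and $\chi\ell$ is a sum of two products of the same kind as $\chi$. Therefore
$$W(\chi,t^2/2)-W(\chi\ell,t)=2\alpha\beta\,\chi v\in\mathcal T.$$

The products $\chi$ span a uniformly dense subspace of $C_c(U)$, and $v_1,v_2$ is a basis. By a partition of unity and passage to limits, $\mathcal T$ contains every continuous field vanishing on $\Delta$. Finally, $\hat F$ is the sum of such a field and some $\tilde f$. $\square$

The term $-jz$ cannot be omitted. The reason is that a planar double cover does not lift to an embedding in $\mathbb R^3$. Obstructions of this type go back to Sieklucki [12]; see [13, 14] for related obstructions for narrow neural networks.

**Theorem 12.** *For every $\theta$ and every ball, some $F\in\mathcal E$ is not a uniform limit of compositions on that ball.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $B=\{|\zeta|\le3/2\}$. Call a continuous map $G:B\to\mathbb R^2$ *liftable* if $(G,h)$ is injective for some $h\in C(B)$. Let $\mathcal K$ be the uniform closure of the liftable maps.

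First, $\mathcal K$ is stable under postcomposition with affine isomorphisms and with maps $(x,y)\mapsto(f(x),y)$. For the latter, we may assume that $f$ is smooth and that $G$ is lifted by $h$. The map
$$(x,s)\mapsto(f(x)+s,\ x-sf'(x))$$
is injective on $s=0$ and has nonzero Jacobian there. Hence it is injective for bounded $x$ and small $|s|$. For small $\varepsilon>0$, the map $(f(G_1)+\varepsilon h,G_2)$ is therefore lifted by $G_1-\varepsilon hf'(G_1)$, which proves the stability.

Next, no liftable $G$ satisfies $|G(\zeta)-\zeta^2|<1$ on $B$. Suppose otherwise, and put $E(\zeta)=G(\zeta)-\zeta^2$. On the boundary of the bidisc $\{|\zeta|\le1,\ |\omega|\le1/2\}$, define
$$\Theta(\zeta,\omega)=\big(4\omega+E(v+\zeta)-E(v-\zeta),\ h(v+\zeta)-h(v-\zeta)\big),\qquad v=\omega\bar\zeta.$$
This is an odd continuous map from a $3$-sphere to $\mathbb C\times\mathbb R$. If $|\omega|=1/2$, its first entry is nonzero. If $|\zeta|=1$, it equals $(G,h)(v+\zeta)-(G,h)(v-\zeta)\ne0$. This contradicts the Borsuk–Ulam theorem. Thus $\zeta^2\notin\mathcal K$.

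Now let $\pi$ be the identity on $H$ and $J$ on $H^-$. In suitable linear coordinates, $\pi(x,y)=(|x|,y)$. By Lemma 1, $\lambda\circ f^{\mathcal L}=\pi\circ\tilde f\circ\lambda$. Put $p_0=(-2,2)$, whose distance from $\Delta$ exceeds $9/4$. By the stability of $\mathcal K$, the map
$$\zeta\mapsto\lambda\big(C([p_0+\zeta]_w)\big)-p_0\tag{12}$$
belongs to $\mathcal K$ for every composition $C$.

Choose $F\in\mathcal E$ with $\hat F(p_0+\zeta)=p_0+\zeta^2$ on $B$. With $F$ in place of $C$, the map (12) is $\zeta^2$. Since $\lambda$ is Lipschitz, $F$ is not a uniform limit of compositions on a large ball. Dilations are circular cone functions, so rescaling gives the result for every ball. $\square$

## 5. Final Remarks

The regularity properties studied in [2, 3] pass between $f$ and $f^{\mathcal L}$ in both directions. They need not pass from a map to the functions that represent it.

*Example 13.* The map $F(z)=\|z\|e$ is Lipschitz and directionally differentiable. Yet it cannot be built near $0$ by finitely many sums and compositions of maps $f^{\mathcal L}$ with directionally differentiable $f$.

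Indeed, these maps are directionally differentiable in the Hadamard sense [3, Theorem 18], so the chain rule applies. At $z=0$, all intermediate values lie on the axis. By [3, Lemma 1], the directional derivative of $f^{\mathcal L}$ at $te$ is the circular cone function induced by $f'(t;\cdot)$. It maps each plane through the axis into itself and is piecewise linear there. The same would then hold for $F'(0;\cdot)=F$, which is false.

The space $\mathcal E$ also has a meaning in matrix optimization. If $z_2$ is regarded as a matrix with one column, then $\mathcal E$ is the space of continuous spectral operators [15] on $\mathbb R\times\mathbb R^{(n-1)\times1}$. It is observed in [3] that circular cones are special matrix cones. Theorem 6 gives a converse at the level of functions: on balls, the functions of any one nonsymmetric circular cone generate all these spectral operators.

One case remains open. Let $\theta\ne45^\circ$, and require the fixed inner maps in (11) to be compositions. Near a point off the axis, the least number of terms is exactly four, by Theorems 7 and 10. On a ball, Theorems 6 and 10 show only that it is four or five.
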